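# Quantum State Tomography with Local Memories: LOCC versus Separable Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how efficiently $k$ separated parties can estimate a shared state at high precision when each party may store and collectively measure its share of all the copies. For qubits, every protocol of local operations and classical communication (LOCC), with any number of rounds and any estimator, needs $\Omega(10^k/(k^2\varepsilon^2))$ copies to reach a small mean trace distance $\varepsilon$. Unlimited local memory thus improves on the product of symmetric informationally complete (SIC) probability operator measurements (POMs) by at most a factor $O(k^2)$. Separable measurements behave differently. For any division into parties, we construct separable measurements whose asymptotic mean squared error at the completely mixed state is below that of the joint SIC POM. For qubits, they are optimal up to a factor $O(k^2)$. For states of purity at most $(2/3)^k$, the costs of LOCC, separable, and unrestricted tomography are therefore $10^k$, $8^k$, and $4^k$, up to polynomial factors. An exponential gap between LOCC and separable measurements persists in the worst case over all states.

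## I. Introduction

When the parts of a quantum system are kept in different laboratories, its state has to be inferred from local measurements. The number of extra copies that this requires is a basic figure of merit for a distributed experiment.

Zhu and Englert [1] computed it for linear state tomography. For $k$ parties with dimensions $d_p$ and total dimension $d=\prod_p d_p$, the mean squared errors (MSEs) of the product SIC POM and the joint SIC POM on $N$ copies are [1,2]
$$
\mathcal E_{\rm M}^{\rm prod}=\frac{\Gamma-\operatorname{tr}\rho^2}{N},\qquad
\mathcal E_{\rm M}^{\rm joint}=\frac{d^2+d-1-\operatorname{tr}\rho^2}{N},
\tag{1}
$$
where $\Gamma=\prod_p\Gamma_p$ and $\Gamma_p=d_p^2+d_p-1$. They proved that no product measurement does better on average than the product SIC POM. For qubits, the two errors correspond to about $10^k/\varepsilon^2$ and $8^k/\varepsilon^2$ copies at trace distance $\varepsilon$.

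Both rates have since been confirmed for adaptive measurements on one copy at a time. Chen *et al.* [3] proved the lower bound $\Omega(8^k/\varepsilon^2)$ for joint measurements. Acharya *et al.* [4] proved $\Omega(10^k/(\sqrt k\,\varepsilon^2))$ for single-qubit measurements. Collective measurements on all copies reduce the cost to $\Theta(4^k/\varepsilon^2)$ [5,6], and the interpolation for blocks of copies is also known [7,8].

Spatial separation, however, does not force the parties to measure one copy at a time. Each can store its systems and process them together. Such local memories give exponential savings in other tasks. For example, Bell measurements within each laboratory estimate the magnitudes of all Pauli expectation values [9,10]. Collective local measurements have also been studied in estimation theory [11], in bipartite tomography [12], and in state discrimination [13]. The bounds of Refs. [1,3,4] do not cover them. To our knowledge, the published bounds for $k$ qubits leave the entire range from $4^k$ to $10^k$ open.

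In this article we determine the exponential rate at high precision, both for LOCC and for the larger class of separable measurements.

First, we show that the product SIC POM is nearly optimal among all LOCC protocols. Memory, communication, and nonlinear estimators together gain at most a constant multiple of
$$
g=\Bigl(\sum_{p=1}^k\sqrt{d_p}\Bigr)^2,
\tag{2}
$$
which is $2k^2$ for qubits. The exponential penalty found in Ref. [1] is thus a consequence of spatial separation alone.

Second, we show that separable measurements on many copies escape this penalty. For sufficiently mixed states they attain the rate of the joint SIC POM, and they cannot improve on it by more than $O(g)$. Separable measurements have been known to outperform LOCC since the discovery of nonlocality without entanglement [14]. Here the advantage is exponential in the number of parties and occurs in ordinary tomography. In particular, the usual relaxation of LOCC to separable measurements could not have given our first result.

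As in Ref. [1], our concern is the large-sample regime. For qubits, the lower bounds hold when $\varepsilon$ is below a constant multiple of $3^{-k/2}$. The separable construction is asymptotic in $N$. We make no claim about constant $\varepsilon$.

Section II fixes the framework. Section III proves the lower bounds, and Sec. IV constructs the separable measurements. Section V compares the results for qubits, and Sec. VI is a summary.

## II. The framework

### A. Measurements on many copies

We assume $d_p\ge2$, write $1$ for the identity, and put $\tau=1/d$. Given $N$ copies, party $p$ holds $N$ systems of dimension $d_p$. An operator is *separable* if it is a sum of terms $\Pi^1\otimes\cdots\otimes\Pi^k$, where $\Pi^p\ge0$ acts on all the systems of party $p$. A measurement is separable if all its outcomes are. Entanglement among the copies within a laboratory is unrestricted.

An *LOCC measurement* is described by a finite tree. At each node one party applies an arbitrary instrument to its systems and ancillas and broadcasts the result. The probability of reaching a node is $\operatorname{tr}(\Pi\rho^{\otimes N})$ for a positive product operator $\Pi=\bigotimes_p\Pi^p$, and $\Pi=1$ at the root. We use only two further properties:

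1. The operators of the children of a node sum to the operator of the node.
2. They differ from that operator only in the factor of the acting party.

Our bounds do not depend on the size of the tree, so they extend by continuity to limits of such measurements.

### B. Errors and Fisher information

An estimator $\hat\rho$ is any Hermitian-valued function of the outcome. With $\|\cdot\|$ the Hilbert-Schmidt norm, its MSE and mean trace distance are
$$
\mathcal E_{\rm M}(\rho)=\mathrm E\|\hat\rho-\rho\|^2,\qquad
\mathcal E_{\rm tr}(\rho)=\tfrac12\mathrm E\operatorname{tr}|\hat\rho-\rho|
\le\tfrac12\sqrt{d\,\mathcal E_{\rm M}(\rho)}.
\tag{3}
$$

For each party choose an orthonormal basis of Hermitian operators that contains $1/\sqrt{d_p}$. The tensor products form a basis $B_0=1/\sqrt d,B_1,\dots,B_m$, where $m=d^2-1$. Let $I_\mu(\rho)$ be the Fisher information of the measurement for the family $(\rho+\theta B_\mu)^{\otimes N}$ at $\theta=0$.

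When the true state is $\tau$, the outcome $\Pi$ occurs with probability $\operatorname{tr}\Pi/d^N$. The normalized outcome $\omega=\Pi/\operatorname{tr}\Pi$ is then a random state of $N$ copies with $\mathrm E\,\omega=\tau^{\otimes N}$. Subscripts $i,j$ denote marginals on the corresponding copies. Differentiating the Born rule gives
$$
I_\mu(\tau)=d^2\,\mathrm E\bigl[\operatorname{tr}(B_\mu S)\bigr]^2,\qquad
S=\sum_{i=1}^N(\omega_i-\tau).
\tag{4}
$$

### C. Two inner products

We treat the two classes of measurements in parallel, with the parameters
$$
\begin{aligned}
&\text{LOCC:}&&\beta_p=(d_p+1)^2/\Gamma_p,&&V=\Gamma,\\
&\text{separable:}&&\beta_p=1,&&V=d^2 .
\end{aligned}
\tag{5}
$$
In both cases $1\le\beta_p\le9/5$. On the Hermitian operators of one system of party $p$, define
$$
(X,Y)_p=\beta_p\operatorname{tr}(XY)+(1-\beta_p)\operatorname{tr}X\operatorname{tr}Y .
\tag{6}
$$
In the LOCC case this equals $\operatorname{tr}[\Theta(X)\Theta(Y)]/\Gamma_p$, where $\Theta(X)=(d_p+1)X-\operatorname{tr}X$ is the map that yields the canonical reconstruction operators of a SIC POM. The form is positive definite, and every state satisfies $(X,X)_p\le1$.

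Let $(\cdot,\cdot)$ be the tensor product of these forms. It is diagonal in the basis $B_\mu$, with weights $\lambda_\mu=(B_\mu,B_\mu)$. In the LOCC case the local weights are $1/\Gamma_p$ for the identity and $\beta_p$ for the traceless basis elements. Since $1+(d_p^2-1)(d_p+1)=d_p\Gamma_p$, in both cases
$$
\Lambda:=\sum_{\mu=1}^m\sqrt{\lambda_\mu}=d\sqrt V-\sqrt{\lambda_0}\ge\tfrac34\,d\sqrt V .
\tag{7}
$$
Finally, put $M_0=(\tau,\tau)$. For operators $X,Y$ of unit trace,
$$
(X-\tau,Y-\tau)=(X,Y)-M_0 .
\tag{8}
$$

## III. Limits on tomography with local memories

In this section we prove the lower bounds. Let $\mathcal B_s$ be the set of unit-trace Hermitian operators within Hilbert-Schmidt distance $s$ of $\tau$. For small enough $s>0$ it consists of separable states [15].

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Suppose that $\mathcal B_s$ consists of separable states. For every $N$, every LOCC or separable measurement on $N$ copies, and every estimator,*
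$$
\max_{\rho\in\mathcal B_s}\mathcal E_{\rm M}(\rho)\ge c\min\Bigl\{\frac V{gN},s^2\Bigr\},\qquad
\max_{\rho\in\mathcal B_s}\mathcal E_{\rm tr}(\rho)^2\ge c\,d\min\Bigl\{\frac V{gN},s^2\Bigr\}.
\tag{9}
$$
*Here $V=\Gamma$ for LOCC measurements and $V=d^2$ for separable measurements.*

The main step is the information inequality
$$
\sum_{\mu=1}^m\lambda_\mu I_\mu(\tau)\le C_0\,g\,d^2N,\qquad C_0=1200 .
\tag{10}
$$
It plays the role that the Gill-Massar inequality [16] plays for single-copy measurements. We prove it in Secs. III B–III D and deduce the theorem in Sec. III E. The constants have not been optimized.

### A. The idea

Refining a measurement does not decrease its Fisher information, so we may assume $\omega=\bigotimes_p a^p$. By Eq. (4), we must show that $\mathrm E(S,S)\le C_0gN$. This is immediate from Eq. (8) when $N=1$, so let $N\ge2$.

The quantity $(S,S)$ is a sum over $N^2$ pairs of copies. We compare the term of each pair with a function that is linear in $\omega$, whose mean is therefore known. The two differ through correlations within the laboratories. The first-order correction has a favorable sign, and the higher orders become small after conditioning on some of the copies.

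One obstacle remains in the LOCC case. A pair that is entangled within many laboratories can contribute an amount exponential in $k$. We control this by stopping the protocol at a different time for each pair. This is the only step that distinguishes LOCC from separable measurements.

### B. Weakening correlations with isotropic measurements

Conditioning on a random subset to reduce correlations is a technique of Raghavendra and Tan [17] and, for quantum states, of Brandão and Harrow [18]. We need a version with linear dependence on the dimension.

Let $a$ be a state of several systems of dimension $q$, and let $F$ be the swap. For $i\ne j$ define
$$
\kappa_{ij}=\operatorname{tr}(Fa_{ij})-\operatorname{tr}(a_ia_j).
$$
Fix a finite weighted 3-design [19], that is, rank-one projectors $\psi_y$ and weights $w_y>0$ with
$$
\sum_yw_y\psi_y^{\otimes t}=q\binom{q+t-1}{t}^{-1}P_t^{\rm sym}\le\frac{t!}{q^{t-1}},\qquad t=1,2,3 .
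\tag{11}
$$
The outcomes $w_y\psi_y$ form an isotropic measurement in the terminology of Ref. [1]. Applying it to system $i$ changes $a_j$ into a random conditional state $a_j'$ with mean $a_j$. We claim that
$$
\kappa_{ij}^2\le99\,q\,\bigl[\phi(a_j)-\mathrm E\,\phi(a_j')\bigr],\qquad
\phi(X)=\frac1q\ln\det(1+qX).
\tag{12}
$$

To see this, put $Y=1+qa_j$ and $Y'=1+qa_j'$. With $y$ the outcome obtained, let $\alpha=\operatorname{tr}(\psi_yY)$ and $\alpha'=\operatorname{tr}(\psi_yY')$. Equation (11) with $t=2$ gives
$$
\mathrm E(\alpha'-\alpha)=q\sum_yw_y\operatorname{tr}\bigl[\psi_y^{\otimes2}(a_{ij}-a_i\otimes a_j)\bigr]=\frac{q\,\kappa_{ij}}{q+1}.
$$
It also gives
$$
\mathrm E(\alpha\alpha')=\sum_yw_y\operatorname{tr}\bigl[(a_{ij}\otimes a_j)\bigl(\psi_y\otimes(1+q\psi_y)^{\otimes2}\bigr)\bigr]\le1+2+2+6=11 .
$$
Replacing $a_{ij}$ by $a_i\otimes a_j$ shows that $\mathrm E\,\alpha^2\le11$ as well.

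The function $\ell(x)=x-1-\ln x$ is convex and satisfies $\ell(x)\ge(x-1)^2/[2(1+x)]$. The ratio $\alpha'/\alpha$ lies between the extreme eigenvalues of $Z=Y^{-1/2}Y'Y^{-1/2}$. Hence
$$
\operatorname{tr}\ell(Z)\ge\ell(\alpha'/\alpha)\ge\frac{(\alpha'-\alpha)^2}{2\alpha(\alpha+\alpha')}.
$$
Because $\mathrm EZ=1$, we have $\mathrm E\operatorname{tr}\ell(Z)=q[\phi(a_j)-\mathrm E\phi(a_j')]$. The Cauchy-Schwarz inequality now yields
$$
\Bigl(\frac{q\,\kappa_{ij}}{q+1}\Bigr)^2\le44\,q\,\bigl[\phi(a_j)-\mathrm E\,\phi(a_j')\bigr],
$$
and Eq. (12) follows from $q\ge2$.

Now let $a$ be a state of $N$ systems and put $N'=\lfloor N/2\rfloor$. Choose a uniformly random ordering $\pi$ of the systems and an independent uniform $l\in\{0,\dots,N'-1\}$. Measure the first $l$ systems, and call the set of remaining systems $U$. The conditional state on $U$ satisfies
$$
\mathrm E\sum_{i\ne j\in U}\kappa_{ij}^2\le138\,qN .
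\tag{13}
$$
Indeed, given $U$ and the outcomes, $(\pi(l+1),\pi(N))$ is a uniform ordered pair in $U$. Apply Eq. (12) to this pair, take expectations, and sum over $l$. The right-hand sides telescope, and $0\le\phi\le\ln2$ on states. The left side of Eq. (13) is therefore at most $99\,q\ln2\cdot N(N-1)/N'\le138\,qN$.

We apply this procedure to every factor $a^p$ of $\omega$, using the same set $U$, chosen independently of $\omega$. These measurements belong to the analysis and not to the protocol. Let $b^p$ be the resulting states on $U$, and put
$$
S'=\sum_{i\in U}\Bigl(\bigotimes_pb_i^p-\tau\Bigr).
$$
Then $\mathrm E(S'\,|\,\omega)=\Pr(1\in U)\,S$, and $\Pr(1\in U)\ge3/4$. By convexity,
$$
\mathrm E(S,S)\le\tfrac{16}9\,\mathrm E(S',S').
\tag{14}
$$

For $i,j\in U$ define $A^p_{ij}=(b_i^p,b_j^p)_p$. For $i\ne j$ also define
$$
\Phi^p_{ij}=\beta_p\operatorname{tr}(Fb^p_{ij})+1-\beta_p,\qquad
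K^p_{ij}=\Phi^p_{ij}-A^p_{ij},\qquad
D_{ij}=\sum_p|K^p_{ij}| .
$$
Here $K^p_{ij}$ is $\beta_p$ times the correlation $\kappa_{ij}$ of $b^p$. Equation (13) and Minkowski's inequality give
$$
\mathrm E\sum_{i\ne j\in U}D_{ij}^2\le138\,(9/5)^2\,gN .
\tag{15}
$$

### C. Stopping the protocol pair by pair

The quantity $M_{ij}=\prod_p\Phi^p_{ij}$ is the expectation value of a fixed operator in the state $\bigotimes_pb^p$. Given $U$, that state has mean $\tau^{\otimes|U|}$, so $\mathrm E(M_{ij}\,|\,U)=M_0$.

We shall divide the ordered pairs $i\ne j$ in $U$ into good and bad pairs, in a way that depends on the outcomes, such that
$$
\prod_p\max\{1,|\Phi^p_{ij}|\}\le\mathrm e\quad\text{for every good pair},
\tag{16}
$$
$$
\mathrm E\bigl(\mathbf 1_{\rm good}M_{ij}\,\big|\,U\bigr)\le M_0+\tfrac{13}5\mathrm e\,\Pr(\text{bad}\,|\,U),
\tag{17}
$$
$$
\mathrm E\,(\text{number of bad pairs})\le2kN .
\tag{18}
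$$
In the separable case $|\Phi^p_{ij}|\le1$, and we declare every pair good.

In the LOCC case we only have $-13/5\le\Phi^p_{ij}\le1$. Examining an LOCC protocol at an intermediate stage is an idea that goes back to Ref. [14]. Here the stage depends on the pair.

Fix $U$ and follow the protocol with true state $\tau$. At each node, normalize the node operator and take its marginal on $U$. Pad the tree with trivial steps so that all leaves have the same depth. Then append $k$ steps, the $p$th of which replaces the factor of party $p$ by $b^p$.

By Sec. II A, the result is a martingale of product states in which **each step changes only one factor**. It starts at $\tau^{\otimes|U|}$ and ends at $\bigotimes_pb^p$. Evaluated along it, $\Phi^p_{ij}(t)$ and $M_{ij}(t)$ are martingales.

Put
$$
x^p_{ij}(t)=\max\{0,-\Phi^p_{ij}(t)-1\},
$$
so that $|\Phi^p_{ij}|\le1+x^p_{ij}$. Call the pair bad if $\sum_px^p_{ij}(t)>1$ at some time. Equation (16) follows at once.

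Initially all $x^p_{ij}$ vanish. For a bad pair, let $t_*$ be the first time at which their sum exceeds $1$. At time $t_*-1$, any product of factors $|\Phi^p_{ij}|$ over distinct parties is at most $\mathrm e$. Only one factor changes in the next step, so $|M_{ij}(t_*)|\le\frac{13}5\mathrm e$. Optional stopping gives
$$
M_0=\mathrm E(\mathbf 1_{\rm good}M_{ij}\,|\,U)+\mathrm E(\mathbf 1_{\rm bad}M_{ij}(t_*)\,|\,U),
$$
which proves Eq. (17).

The sum $\sum_px^p_{ij}(t)$ is a nonnegative submartingale. By Doob's maximal inequality, the probability that the pair is bad is at most the mean final value of this sum. To prove Eq. (18), it therefore suffices to show that
$$
\sum_{j\ne i}x^p_{ij}\le2
\tag{19}
$$
for every state, every $i$, and every $p$.

This is a monogamy property. Write $q=d_p$ and $f_j=\operatorname{tr}(Fb^p_{ij})$. For any set $J$ not containing $i$, the operator $\sum_{j\in J}F_{ij}$ is a Jucys-Murphy element. Its eigenvalues are contents (column index minus row index) of boxes in Young diagrams [20]. By Schur-Weyl duality these diagrams have at most $q$ rows, so the operator is at least $1-q$. Taking $J=\{j:f_j<0\}$ gives
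$$
\sum_{j\in J}|f_j|\le q-1.
$$
As a function of $f_j$, the quantity $x^p_{ij}$ is convex, vanishes for $f_j\ge0$, and equals $2(\beta_p-1)$ at $f_j=-1$. Consequently
$$
\sum_{j\ne i}x^p_{ij}\le2(\beta_p-1)(q-1)=\frac{2(q^2+q-2)}{q^2+q-1}<2 ,
$$
which proves Eq. (19).

### D. The information inequality

Each $A^p$ is a Gram matrix with entries of modulus at most $1$. By the Schur product theorem, the same holds for the matrix
$$
W^p_{ij}=\prod_{p'\ne p}A^{p'}_{ij}.
$$
Expand $M_{ij}=\prod_p(A^p_{ij}+K^p_{ij})$ and group the terms by the first two factors $K$ that they contain. With the indices $ij$ suppressed, this gives the exact identity
$$
M=\prod_pA^p+\sum_pK^pW^p+\sum_{p<p'}K^pK^{p'}\prod_{\substack{p''<p'\\p''\ne p}}A^{p''}\prod_{p''>p'}\Phi^{p''}.
$$
For a good pair, Eq. (16) bounds the modulus of the last sum by $\mathrm eD^2/2$. For a bad pair, we use instead
$$
\prod_pA^p+\sum_pK^pW^p\le1+D\le\tfrac32+\tfrac12D^2.
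$$
Thus every pair $i\ne j$ satisfies
$$
\prod_pA^p_{ij}\le\mathbf 1_{\rm good}M_{ij}+\tfrac32\mathbf 1_{\rm bad}-\sum_pK^p_{ij}W^p_{ij}+\tfrac{\mathrm e}2D_{ij}^2 .
\tag{20}
$$

To bound the first-order term, define the diagonal entries $K^p_{ii}=\beta_p\{d_p-\operatorname{tr}[(b^p_i)^2]\}$. An orthonormal Hermitian basis $\{H_\nu\}$ for one system of party $p$ obeys $\sum_\nu H_\nu\otimes H_\nu=F$ and $\sum_\nu H_\nu^2=d_p$. For real numbers $z_i$ it follows that
$$
\sum_{i,j\in U}z_iz_jK^p_{ij}=\beta_p\sum_\nu\operatorname{Var}_{b^p}\Bigl(\sum_{i\in U}z_iH_\nu^{(i)}\Bigr)\ge0 .
$$
Both $K^p$ and $W^p$ are therefore positive semidefinite, and
$$
-\sum_{i\ne j}K^p_{ij}W^p_{ij}\le\sum_iK^p_{ii}W^p_{ii}\le\tfrac95\,d_pN .
\tag{21}
$$

By Eq. (8),
$$
(S',S')=\sum_{i,j\in U}\Bigl(\prod_pA^p_{ij}-M_0\Bigr).
$$
The diagonal terms contribute at most $N$. For the others we use Eq. (20) together with Eqs. (15), (17), (18), and (21). Since $\frac32+\frac{13}5\mathrm e<9$ and $g\ge\sum_pd_p\ge2k$, we obtain
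$$
\mathrm E(S',S')\le N\Bigl[1+18k+\tfrac95\sum_pd_p+69\,\mathrm e\,(9/5)^2g\Bigr]\le620\,gN .
$$
With Eqs. (4) and (14), this proves Eq. (10).

### E. The MSE and the mean trace distance

We first extend Eq. (10) to a neighborhood of $\tau$. If $\rho\in\mathcal B_{s/2}$, then $\sigma=2\rho-\tau$ is separable. The channel that replaces a copy by $\sigma$ with probability $1/2$ can be implemented by LOCC, and it maps $\tau+2\theta B_\mu$ to $\rho+\theta B_\mu$. Applying it to every copy before a measurement yields another measurement of the same class. Equation (10) for that measurement gives
$$
\sum_{\mu=1}^m\lambda_\mu I_\mu(\rho)\le4C_0\,g\,d^2N,\qquad\rho\in\mathcal B_{s/2}.
\tag{22}
$$

Put $h=\min\{s/2,\sqrt{V/(gN)}\}$ and $h_\mu^2=h^2\sqrt{\lambda_\mu}/\Lambda$. Draw the true state as
$$
\rho=\tau+G,\qquad G=\sum_{\mu=1}^mu_\mu h_\mu B_\mu ,
$$
where the $u_\mu$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Every state drawn lies in $\mathcal B_{s/2}$ and has full rank.

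Let $\bar I_\mu$ be the prior mean of $I_\mu$. By the van Trees inequality [21], any estimate of the coordinate $u_\mu h_\mu$ has mean squared error at least $(\bar I_\mu+\pi^2/h_\mu^2)^{-1}$. The Cauchy-Schwarz inequality and Eqs. (7) and (22) then give
$$
\mathrm E\|\hat\rho-\rho\|^2\ge\frac{\Lambda^2}{\sum_\mu\lambda_\mu(\bar I_\mu+\pi^2/h_\mu^2)}
\ge\Bigl(\frac{8C_0gN}V+\frac{\pi^2}{h^2}\Bigr)^{-1}\ge c_1h^2 ,
\tag{23}
$$
where $c_1=1/(8C_0+\pi^2)$ and the expectation includes the prior. This proves the first bound in Eq. (9).

For the trace distance we need a fourth moment. Put $Y_\mu=h_\mu B_\mu$. The number $h_\mu$ depends only on which factors of $B_\mu$ are traceless. Hence $\sum_\mu Y_\mu^2$ is a multiple of the identity, and taking the trace shows that it equals $h^2/d$. Only paired indices contribute to $\mathrm E\operatorname{tr}G^4$, and $|\operatorname{tr}(Y_\mu Y_\nu Y_\mu Y_\nu)|\le\operatorname{tr}(Y_\mu^2Y_\nu^2)$. Therefore
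$$
\mathrm E\operatorname{tr}G^4\le3h^4/d.
$$

Given the outcome, draw $\rho'$ from the posterior independently of $\rho$, and put $\Delta=\rho-\rho'$. Equation (23), applied to the posterior mean, gives $\mathrm E\operatorname{tr}\Delta^2\ge2c_1h^2$. Both $\rho$ and $\rho'$ follow the prior, so $\mathrm E\operatorname{tr}\Delta^4\le48h^4/d$. The triangle inequality and Hölder's inequality yield
$$
2\,\mathrm E\operatorname{tr}|\hat\rho-\rho|\ge\mathrm E\operatorname{tr}|\Delta|
\ge\frac{(\mathrm E\operatorname{tr}\Delta^2)^{3/2}}{(\mathrm E\operatorname{tr}\Delta^4)^{1/2}}
\ge\sqrt{c_1^3/6}\;h\sqrt d .
$$
This completes the proof of Theorem 1. ∎

The argument simplifies for separable measurements that act on one copy at a time, even adaptively. Their outcomes can be refined into products over both parties and copies. Then $K^p_{ij}=0$ for $i\ne j$ without any conditioning, and $\mathrm E(S,S)\le N$ for either inner product. Equation (9) thus holds for this class with $V=\Gamma$ and with $g$ replaced by $1$.

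## IV. Separable measurements and joint SIC POMs

Section III shows that neither local memories nor separable measurements alone remove the exponential penalty of the product SIC POM. In this section we show that they do so together.

For a Hermitian operator $X$ on one copy, let $r(X)$ be the smallest real number such that $X+r(X)1$ is separable. For entangled states this is the random robustness [22] divided by $d$. The function $r$ is finite and convex, hence continuous. Define
$$
v(\rho)=1+\operatorname{tr}\rho^2+2r(\rho).
\tag{24}
$$
Every state has $r(\rho)\ge-1/d$, so $v(\rho)\ge v(\tau)=1-1/d\ge1/2$.

**Theorem 2.** *For any number of parties and any local dimensions, there is a sequence of separable measurements on $N$ copies, with estimators, such that*
$$
N\mathcal E_{\rm M}(\rho)\le(d^2-1)\,v(\rho)+o(1)\qquad(N\to\infty),
\tag{25}
$$
*uniformly over all states $\rho$.*

At the completely mixed state the right-hand side tends to $(d^2-1)(1-1/d)$. The value for the joint SIC POM in Eq. (1) is $(d^2-1)(1+1/d)$, which is larger.

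### A. Likelihood polynomials

Let $\mathcal K_n$ be the set of functions $\rho\mapsto\operatorname{tr}(\Pi\rho^{\otimes n})$ on the state space with $\Pi$ separable. These sets are convex cones, with $\mathcal K_n\subseteq\mathcal K_{n+1}$ and $\mathcal K_n\mathcal K_{n'}\subseteq\mathcal K_{n+n'}$. We need three further facts.

First, $\mathcal K_n$ contains every real polynomial of degree at most $n$ whose coefficients are sufficiently close to those of the constant $1$. Such a polynomial is represented by a Hermitian operator close to the identity, and all those operators are separable [15].

Second, finitely many functions in $\mathcal K_N$ that sum to $1$ are the outcome probabilities of a separable measurement. To see this, average their operators over all permutations of the copies. A permutation of the copies is a product of local unitaries, so this preserves separability as well as the functions. The sum of the averaged operators is permutation invariant and has expectation value $1$ in every state $\rho^{\otimes N}$. These states span the permutation-invariant operators, so the sum is the identity.

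Third,
$$
1-\operatorname{tr}\rho^2\in\mathcal K_2 .
\tag{26}
$$
This function is represented by $1-F$, where the swap of two copies factorizes as $F=\bigotimes_pF_p$. The antisymmetric projector $(1-F)/2$ is the sum of the products $\bigotimes_p\frac12(1\pm F_p)$ with an odd number of minus signs. It is therefore separable.

### B. Recycling copies

Fix a reference state $\rho_0$. Write $v=v(\rho_0)$ and $z_\mu=\operatorname{tr}[B_\mu(\rho-\rho_0)]$. Equations (24) and (26) show that
$$
Q:=v-\sum_{\mu=1}^mz_\mu^2=(1-\operatorname{tr}\rho^2)+2\operatorname{tr}\bigl\{\rho\,[\rho_0+r(\rho_0)1]\bigr\}\in\mathcal K_2 .
\tag{27}
$$

For small $\gamma>0$, the functions $L_{\mu\pm}=1\pm\gamma z_\mu$ lie in $\mathcal K_1$. Up to a factor $1/2$, they are the likelihoods of a weak measurement of $B_\mu$. Their product can be decomposed as
$$
P:=\prod_{\mu=1}^mL_{\mu+}L_{\mu-}=(1-\gamma^2v-\gamma^3)+\gamma^2Q+\gamma^3R ,
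\tag{28}
$$
where
$$
R=1+\gamma^{-3}\Bigl[\prod_\mu(1-\gamma^2z_\mu^2)-1+\gamma^2\sum_\mu z_\mu^2\Bigr].
$$
The coefficients of $R-1$ are $O(\gamma)$, uniformly in $\rho_0$. We can thus choose $\gamma$, independently of $\rho_0$ and $N$, so small that $R\in\mathcal K_{2m}$, that $R\le2$ on states, and that the first term of Eq. (28) is positive.

Equation (28) refines a likelihood that occupies $2m$ copies into three separable pieces. The dominant piece is a constant and occupies no copies, so they can be used again. We exploit this by building a tree of likelihoods. It is not an LOCC tree, and only its leaves will be physical outcomes.

Each node carries a positive multiple of a formal monomial in the symbols $L_{\mu\pm},Q,R$. We assign these symbols the degrees $1,2,2m$, respectively. The root carries $1$. One *round* consists of two branchings:

1. Multiply the monomial by $1=\prod_\mu\frac12(L_{\mu+}+L_{\mu-})$ and expand. This creates $2^m$ children, labeled by signs $\xi_\mu=\pm1$.
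2. If the monomial of a child contains all $2m$ symbols $L_{\mu\pm}$, replace one such set by the right-hand side of Eq. (28) and expand. This creates three children.

We run $T$ rounds, but abort a branch if its degree exceeds $N-m$ at the start of a round. The first branching raises the degree by $m$, and the second never raises it. Every leaf therefore belongs to $\mathcal K_N$. Each branching preserves the sum of the functions, so the leaves sum to $1$ exactly. By Sec. IV A, they define a separable measurement on $N$ copies.

Let $X_\mu(t)$ be the sum of the signs $\xi_\mu$ over the first $t$ rounds. On an aborted leaf we set $\hat\rho=\rho_0$. On every other leaf we set
$$
\hat\rho=\rho_0+\frac1{\gamma T}\sum_{\mu=1}^mX_\mu(T)B_\mu .
\tag{29}
$$

### C. Tomographic efficiency

The probability of a leaf is the value of its function at the true state. We can sample it by descending the tree, with the ratios of child to parent as transition probabilities. Consider first this random descent without the abort rule.

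The signs are independent, with $\mathrm E\,\xi_\mu=\gamma z_\mu$. Hence the estimator (29) is unbiased, and its MSE is at most $m/(\gamma^2T)$. Each substitution independently selects one of the three terms in Eq. (28), with probability equal to its value divided by $P$.

After every round at least one symbol $L_{\mu\pm}$ is absent. This follows by induction, since a round adds at most one of each symbol. In $t$ rounds the symbol $L_{\mu\pm}$ is created $[t\pm X_\mu(t)]/2$ times. The number of substitutions is the smallest of these counts,
$$
n(t)=\tfrac12\bigl[t-\max_\mu|X_\mu(t)|\bigr].
$$
The degree after round $t$ is thus
$$
m\max_\mu|X_\mu(t)|+\sum_{j=1}^{n(t)}\nu_j ,
\tag{30}
$$
where the $\nu_j\in\{0,2,2m\}$ are the independent, identically distributed degrees of the selected terms.

Fix $\eta\in(0,1/2)$. We have $Q\le v$, $R\le2$, and $P\ge1-2\gamma^2$. After decreasing $\gamma$ if necessary,
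$$
\mathrm E\,\nu_j=\frac{2\gamma^2Q+2m\gamma^3R}P\le2\gamma^2v\,(1+\eta/2).
$$
Now choose
$$
T=\Bigl\lfloor\frac{(1-\eta)N}{\gamma^2v}\Bigr\rfloor,\qquad\delta=\frac{\eta\gamma}{16m},
$$
and suppose that $\|\rho-\rho_0\|\le\delta$.

The second term of Eq. (30) is at most $\sum_{j\le T/2}\nu_j$, whose mean is at most $(1-\eta/2)N$. For the first term, $m|\mathrm EX_\mu(t)|\le mT\gamma\delta\le\eta N/8$. Since $T\le2N/\gamma^2$, Hoeffding's inequality and a union bound over $\mu$ and $t$ show that the degree stays below $(1-\eta/4)N$ throughout, except with probability exponentially small in $N$.

For $N\ge4m/\eta$, an abort therefore has exponentially small probability. The squared error on an aborted leaf is at most $2$. We conclude that
$$
N\mathcal E_{\rm M}(\rho)\le\frac{m\,v(\rho_0)}{1-\eta}+o(1),
\tag{31}
$$
uniformly over all $\rho,\rho_0$ with $\|\rho-\rho_0\|\le\delta$.

To find $\rho_0$ we use the standard two-stage method [16]. Measure $\lceil\sqrt N\rceil$ copies with an informationally complete product measurement, and project the linear estimator onto the state space. The result is within $\delta$ of $\rho$, except with probability exponentially small in $\sqrt N$, uniformly in $\rho$. Apply the construction above to the remaining copies.

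The combined measurement is separable. The estimator is bounded independently of $N$, so a failure of the first stage contributes $o(1/N)$ to the MSE. Finally, $v$ is uniformly continuous on the state space. Letting $\eta$ tend to zero sufficiently slowly with $N$ turns Eq. (31) into Eq. (25), which proves Theorem 2. ∎

## V. Multiqubit systems

Let each of $k\ge2$ parties hold one qubit, so that $d=2^k$, $\Gamma=5^k$, and $g=2k^2$. Gurvits and Barnum [23, Corollary 3] showed that $1+X$ is separable whenever $X$ is Hermitian and $\|X\|\le(2/3)^{k/2-1}$. We may therefore take $s=6^{-k/2}$ in Theorem 1, and we have
$$
r(\rho)\le(3/2)^{k/2}\sqrt{\operatorname{tr}\rho^2}.
\tag{32}
$$

Let $\mathcal S$ be either the set of states of purity at most $(2/3)^k$ or the set of separable states. Both sets contain $\mathcal B_s$, and $v\le4$ on both. Denote by $N_{\rm LOCC}$ and $N_{\rm sep}$ the least numbers of copies with which the two classes achieve $\mathcal E_{\rm tr}\le\varepsilon$ throughout $\mathcal S$. Theorems 1 and 2, with Eqs. (1) and (3), give for all sufficiently small $\varepsilon$
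$$
\frac{c}{2k^2}\frac{10^k}{\varepsilon^2}\le N_{\rm LOCC}\le\frac{10^k}{\varepsilon^2},\qquad
\frac{c}{2k^2}\frac{8^k}{\varepsilon^2}\le N_{\rm sep}\le\frac{8^k}{\varepsilon^2}.
\tag{33}
$$
The lower bounds hold as soon as $\varepsilon^2<c\,3^{-k}$.

The ratio $N_{\rm LOCC}/N_{\rm sep}$ is thus $(5/4)^k$ up to polynomial factors. This is the exponential ratio between the product and joint SIC POMs in Ref. [1]. It appears even when neither the true states nor the measurement outcomes carry any entanglement between the parties.

Table I collects the rates. The lower bounds for single copies follow from the last paragraph of Sec. III E. For the last row, we regard the whole system as one party and use Eq. (1) and Refs. [5,6] for the upper bounds.

**Table I.** The high-precision cost $N\varepsilon^2$ of tomography on $\mathcal S$, up to factors polynomial in $k$. The bold entries are the main results of this article.

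| Measurements | One copy at a time | All copies together |
|---|---|---|
| LOCC | $10^k$ | $\mathbf{10^k}$ |
| Separable | $10^k$ | $\mathbf{8^k}$ |
| Unrestricted | $8^k$ | $4^k$ |

An exponential gap remains without any promise on the true state. If $\mathcal S$ is replaced by the whole state space, the bounds on $N_{\rm LOCC}$ and the lower bound on $N_{\rm sep}$ are unchanged. Equation (32) gives $v\le4(3/2)^{k/2}$ for every state, and hence
$$
N_{\rm sep}\le\frac{(4\sqrt6)^k}{\varepsilon^2}<\frac{9.8^k}{\varepsilon^2}
\tag{34}
$$
for all sufficiently small $\varepsilon$.

## VI. Summary

We have shown that, at high precision, the product SIC POM is optimal among all LOCC protocols up to a factor $O\bigl((\sum_p\sqrt{d_p})^2\bigr)$. This holds for unlimited local memory, any number of rounds, and arbitrary estimators. For $k$ qubits, the cost of tomography by separated laboratories is $10^k/\varepsilon^2$ up to a factor $O(k^2)$.

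We have also constructed separable measurements that match the joint SIC POM for sufficiently mixed states, and proved that they are optimal up to the same factor. The two error formulas of Ref. [1] therefore describe the limits of LOCC and of separable measurements on arbitrarily many copies. Antisymmetric pairs of copies account for the difference. A separable measurement can use them to free copies for further use, whereas the stopping argument limits their contribution in any LOCC protocol.

Three questions remain open: whether the factor $k^2$ can be replaced by a constant, whether the LOCC bound holds at constant accuracy, and where between $8$ and $4\sqrt6$ the base of the worst-case separable cost lies.
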